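# A SHARP SQUARE-SUM BOUND ON THE VALUE OF LEARNING IN DYNAMIC ALLOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a bandit arm with discount factor $\beta$ and conditionally i.i.d. integrable rewards, whose mean has finite prior standard deviation $\sigma$. Brezzi and Lai bounded the gap between its Gittins index and its expected reward by $\sigma\{(1-\beta)^{-1}-1\}$. We show that the expected sum of the squared gaps, over all sample sizes, is at most $\sigma^2\{(1-\beta)^{-1/2}-1\}^2$, and we construct arms showing that this constant is best possible for every $\beta$. We characterize the sequences that bound the expected gaps of some arm from below, both in general and for bounded rewards. We also give a sharp bound on the experimentation of the index rule, and an example showing that the incomplete learning theorem in Brezzi and Lai's report needs a further hypothesis.

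KEYWORDS: Gittins index, learning component, sharp inequalities, incomplete learning, secret sharing.

## 1. INTRODUCTION

This paper determines how far the mean-variance bound of Brezzi and Lai (1999, 2000) on the value of learning can be improved. The setting is the discounted multi-armed bandit. At each stage an agent takes one of $k$ actions, or arms. The rewards of arm $j$ are i.i.d. given an unknown parameter $\theta_j$, the parameters have independent priors, and rewards are discounted by a factor $0<\beta<1$. It is optimal always to take an arm with the largest Gittins index (Gittins and Jones (1974)). The excess of the index over the arm's expected reward is what Gittins and Wang (1992) call its *learning component*. Its decay underlies the incomplete learning found by Rothschild (1974) and Banks and Sundaram (1992).

Let $b_n$ be the learning component of an arm after $n$ observations, and let $\sigma_n$ be the posterior standard deviation of its mean reward. Assuming $\sigma_0<\infty$, Brezzi and Lai proved that
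$$
0\le b_n\le \{(1-\beta)^{-1}-1\}\,\sigma_n. \tag{1.1}
$$
Finer estimates are known for particular families (cf. Chang and Lai (1987), Yao (2006), Russo (2021)). For normal rewards with a normal prior, $b_n=O(1/n)$, whereas the right side of (1.1) is of order $n^{-1/2}$ and is not square summable.

In Section 2 we prove, for every prior and every family of integrable rewards with $\sigma_0<\infty$, that
$$
\Big(E\sum_{n=0}^\infty b_n^2\Big)^{1/2}\le\{(1-\beta)^{-1/2}-1\}\,\sigma_0. \tag{1.2}
$$
The whole sequence thus obeys a smaller bound than (1.1) gives for its first term. Section 3 contains the matching lower bounds. For no $\beta$ can the constant in (1.2) be reduced, even among arms with finitely many parameter and reward values. Moreover, a nonnegative sequence $c_n$ satisfies $Eb_n\ge c_n$ for all $n$, for some arm, if and only if it is square summable. For bounded rewards the exact condition is $\sum_{m\ge n}c_m^2=O(1/n)$. Section 4 turns to the index rule. It gives a sharp square-sum counterpart of the bound of Rosenberg, Solan and Vieille (2010) on experimentation, and a counterexample to Brezzi and Lai's Theorem 2(ii), together with conditions that restore it. References to their statements follow the 1999 report.

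## 2. THE LEARNING COMPONENT OF THE GITTINS INDEX

An *arm* consists of a parameter $\Theta$, with prior $\Pi$ on a standard Borel space $\Gamma$, and rewards $Y_1,Y_2,\ldots$ that are i.i.d. with distribution $F_\theta$ and mean $\mu(\theta)$ given $\Theta=\theta$. We write $\mu$ for $\mu(\Theta)$ and always assume $E|Y_1|<\infty$ and $E\mu^2<\infty$. Let $E_n$ denote conditional expectation given $\mathcal F_n=\sigma(Y_1,\ldots,Y_n)$. Let $\Pi_n$ be the posterior, and let $\mu_n$ and $\sigma_n^2$ be the posterior mean and variance of $\mu$. Stopping times may be infinite, with $\beta^\infty=0$.

The Gittins index is
$$
\nu(\Pi)=\sup_{\tau\ge1}\frac{E\sum_{t<\tau}\beta^tY_{t+1}}{E\sum_{t<\tau}\beta^t}
=\sup_{\tau\ge1}\frac{E[\mu(1-\beta^\tau)]}{E(1-\beta^\tau)}, \tag{2.1}
$$
the second form being (2.5) of Brezzi and Lai. Put $\nu_n=\nu(\Pi_n)$ and $b_n=\nu_n-\mu_n$. Applying (2.1) to $\Pi_n$ gives, for every stopping time $\tau>n$,
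$$
b_n\ge \frac{E_n[(\mu-\mu_n)(1-\beta^{\tau-n})]}{E_n(1-\beta^{\tau-n})}. \tag{2.2}
$$
Throughout, $s=\sqrt{1-\beta}$ and $\kappa=s^{-1}-1$.

**THEOREM 1:** *For every arm and every $n\ge0$,*
$$
E_n\sum_{m=n}^\infty b_m^2\le\kappa^2\sigma_n^2\quad\text{a.s.} \tag{2.3}
$$
*If also $\omega^2=E(Y_1-\mu)^2<\infty$, then for $n\ge1$,*
$$
\sum_{m=n}^\infty Eb_m^2\le\kappa^2\omega^2/n. \tag{2.4}
$$

**PROOF:** Following Whittle (1980), allow the agent to retire on $\lambda$ per period. The normalized value is
$$
V_0(\lambda)=\sup_{\tau\ge0}E[\mu(1-\beta^\tau)+\lambda\beta^\tau].
$$
This function is convex, and
$$
\max(\mu_0,\lambda)\le V_0(\lambda)\le E\max(\mu,\lambda). \tag{2.5}
$$
Hence $V_0(\lambda)\to\mu_0$ as $\lambda\to-\infty$, and $V_0(\lambda)-\lambda\to0$ as $\lambda\to\infty$. The right derivative $\rho_0$ of $V_0$ is therefore a distribution function with mean $\mu_0$, and $V_0(\lambda)=\int\max(x,\lambda)\,d\rho_0(x)$.

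Let $v_0$ be the variance of $\rho_0$. Every integrable $X$ satisfies
$$
\operatorname{Var}X=2\int\{E\max(X,\lambda)-\max(EX,\lambda)\}\,d\lambda,
$$
so (2.5) gives $0\le v_0\le\sigma_0^2$. Define $V_n,\rho_n,v_n$ in the same way from $\Pi_n$.

By (2.1), immediate retirement is optimal exactly when $\lambda\ge\nu_0$. The dynamic programming equation and continuity in $\lambda$ give
$$
V_0(\lambda)=\begin{cases}(1-\beta)\mu_0+\beta EV_1(\lambda),&\lambda\le\nu_0,\\ \lambda,&\lambda\ge\nu_0.\end{cases} \tag{2.6}
$$
Let $U$ have the mixture distribution function $E\rho_1(\cdot)$. Then $EV_1(\lambda)=E\max(U,\lambda)$, $EU=\mu_0$, and
$$
\operatorname{Var}U=Ev_1+\operatorname{Var}\mu_1=Ev_1+\sigma_0^2-E\sigma_1^2. \tag{2.7}
$$
Differentiating (2.6) shows that $\rho_0(\lambda)=\beta P(U\le\lambda)$ for $\lambda<\nu_0$, and $\rho_0(\lambda)=1$ otherwise. Thus, with $W=U-\nu_0$, the distribution $\rho_0$ gives weight $\beta$ to the law of $\nu_0-W^-$ and weight $1-\beta$ to the point $\nu_0$.

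Both $\rho_0$ and $U$ have mean $\nu_0-b_0$. Consequently
$$
EW^-=b_0/\beta,\qquad EW^+=s^2b_0/\beta.
$$
Since the means agree, the difference of the variances equals the difference of the second moments about $\nu_0$. Using $W^+W^-=0$ and $\beta=(1-s)(1+s)$, we obtain
$$
\operatorname{Var}U-v_0=EW^2-\beta E(W^-)^2=E(W^++sW^-)^2\ge\Big\{\frac{(s^2+s)b_0}{\beta}\Big\}^2=\frac{b_0^2}{\kappa^2}. \tag{2.8}
$$

Put $g_m=\sigma_m^2-v_m\in[0,\sigma_m^2]$. Applying (2.7) and (2.8) to $\Pi_m$ gives
$$
b_m^2\le\kappa^2(g_m-E_mg_{m+1}).
$$
Taking $E_n$ and summing over $m\ge n$ proves (2.3). Finally, the posterior mean has no larger mean squared error than the sample mean. Hence $E\sigma_n^2\le\omega^2/n$, and (2.4) follows. $\square$

For normal rewards with unit variance and a normal prior, Theorem 2 of Yao (2006) and a bound of Bather (1983) give $b_n\le\sigma_n^2/\{2\log(1/\beta)\}^{1/2}$. Inequality (2.4) extends this $1/n$ rate, in an averaged form, to all priors and all rewards of finite variance. As $\beta\to1$, its constant $\kappa$ is asymptotically only $\sqrt2$ times the constant in the normal bound.

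## 3. LOWER BOUNDS FOR THE LEARNING COMPONENT

Lower bounds require control over the times at which information arrives. Conditionally i.i.d. rewards might seem to allow little such control. The next lemma shows that they can release prescribed bits at prescribed times.

**LEMMA 1:** *Let $\xi=(\xi_1,\xi_2,\ldots)$ be random signs with any joint distribution. Let $Z_1,Z_2,\ldots$ be i.i.d. given $\xi$, with values in a countable set. Let $f$ be integer valued, with $f(Z_1)$ integrable and $E[f(Z_1)\mid\xi]$ square integrable. On an extension of the probability space there is an arm such that, up to null sets,*

*(a) $\mu=E[f(Z_1)\mid\xi]$ and $|Y_t-f(Z_t)|<1/2$;*

*(b) $\mathcal G_n:=\sigma(\xi_1,\ldots,\xi_n,Z_1,\ldots,Z_n)\subset\mathcal F_n$;*

*(c) $\xi$ has the same conditional distribution given $\mathcal F_n$ as given $\mathcal G_n$.*

**PROOF:** For all $m,r\ge1$, draw a *row* $e_{m,r}\in\{-1,1\}^m$ uniformly among the vectors whose entries have product $\xi_m$. Given $\xi$, the rows are independent of one another and of the $Z_t$. Let $\Theta$ consist of $\xi$ and all the rows. The signal $S_t$ selects one position uniformly from each row, and displays these positions and their entries. The selections are independent of one another and of everything else.

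If $m\le n$, each row $e_{m,r}$ is completely displayed by $S_1,\ldots,S_n$ with the same positive probability, independently over $r$. Almost surely one of them is, so these signals determine $\xi_m$. If $m>n$, they display at most $m-1$ entries of each row $e_{m,r}$. Any $m-1$ entries are independent fair signs, whatever the value of $\xi_m$. Hence the conditional law of $(S_1,\ldots,S_n)$ given $\xi$ and the $Z_t$ depends only on $\xi_1,\ldots,\xi_n$.

Take a Borel injection $\varphi$ from the space of values of $(Z_t,S_t)$ into $(0,1/2)$. With further independent fair signs $\chi_t$, set
$$
Y_t=f(Z_t)+\chi_t\,\varphi(Z_t,S_t).
$$
These rewards are i.i.d. given $\Theta$ and satisfy (a). Observing $Y_t$ is equivalent to observing $(Z_t,S_t,\chi_t)$, so the preceding paragraph gives (b) and (c). $\square$

**THEOREM 2:** *For every $0<\beta<1$ and $0<\varepsilon<1$, there is an arm with finitely many parameter values, finitely many reward values and $\sigma_0>0$, for which*
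$$
\sum_{n=0}^\infty Eb_n^2>(1-\varepsilon)\kappa^2\sigma_0^2.
$$

**PROOF:** Fix integers $M,L\ge2$. Let $\xi_0=1,\xi_1,\ldots,\xi_M$ be a Markov chain on $\{-1,1\}$ in which $-1$ is absorbing and
$$
P(\xi_m=1\mid\xi_{m-1}=1)=\begin{cases}1/(1+s),&m<M,\\ s/(1+s),&m=M.\end{cases}
$$
Put $\xi_m=\xi_M$ for $m>M$. For $0\le n<M$,
$$
P(\xi_n=1)=(1+s)^{-n},\qquad p_n:=P(\xi_M=1\mid\xi_n=1)=s(1+s)^{n-M}.
$$
Given $\xi$, let $Z_t=L\xi_M$ with probability $1/L$, and $Z_t=0$ otherwise. Apply Lemma 1 with $f(z)=z$. Then $\mu=\xi_M$, so $0<\sigma_0^2\le4p_0$.

Fix $n<M$ and let $A_n=\{\xi_n=1,\ Z_1=\cdots=Z_n=0\}$. By (c), on $A_n$ the posterior law of $\xi$ is its law given $\xi_n=1$. By (b), $\tau=\inf\{m:\xi_m=-1\}$ is a stopping time. The numbers $\phi_n=E(\beta^{\tau-n}\mid\xi_n=1)$ satisfy
$$
\phi_{M-1}=\frac{\beta}{1+s}=1-s,\qquad \phi_n=\frac{\beta(s+\phi_{n+1})}{1+s}\quad(n<M-1),
$$
so they all equal $1-s$. Also $\mu+1=0$ when $\tau<\infty$, and $\mu_n+1=2p_n$ on $A_n$. Thus (2.2) gives
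$$
b_n\ge 2p_n/s-2p_n=2\kappa p_n\quad\text{on }A_n. \tag{3.1}
$$
Since $P(A_n)=(1-1/L)^n(1+s)^{-n}$, summing a geometric series yields
$$
\sum_{n<M}(2\kappa p_n)^2P(A_n)\ge(1-1/L)^M\{1-(1+s)^{-M}\}\,4\kappa^2p_0. \tag{3.2}
$$
Choose $M$, and then $L$, so large that the right side exceeds $(1-\varepsilon)\kappa^2\sigma_0^2$.

It remains to make the arm finite. In the construction of Lemma 1, retain only the rows with $m,r\le K$. The resulting arm has finitely many parameter and reward values, and it has the same $\mu$. Its $\sigma$-fields $\mathcal F_n^K$ increase to $\mathcal F_n$ as $K\to\infty$.

Let $\tau^K$ be the first $t>n$ at which the first $t$ signals completely display a retained row with product $-1$. A row of length $m$ requires at least $m$ signals, and almost surely some row of length $m$ is displayed by the first $m$. Hence $\tau^K$ decreases to a limit that equals $\tau$ on $\{\xi_n=1\}$.

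Apply (2.2) to the finite arm with $\tau^K$. Dominated convergence for conditional expectations along increasing $\sigma$-fields shows that its learning components satisfy $\liminf_K b_n^K\ge2\kappa p_n$ a.s. on $A_n$. Fatou's lemma and (3.2) complete the proof. $\square$

The next theorem shows that Theorem 1 also captures every restriction on how slowly $Eb_n$ can decay.

**THEOREM 3:** *Fix $0<\beta<1$ and nonnegative numbers $c_0,c_1,\ldots$. Say that an arm dominates $(c_n)$ if $Eb_n\ge c_n$ for all $n$.*

*(i) Some arm dominates $(c_n)$ if and only if $\sum_n c_n^2<\infty$.*

*(ii) Some arm with bounded rewards dominates $(c_n)$ if and only if*
$$
\sup_{n\ge0}\ (n+1)\sum_{m\ge n}c_m^2<\infty. \tag{3.3}
$$
*The same equivalence holds with "bounded rewards" replaced by "$EY_1^2<\infty$".*

**PROOF:** Necessity follows from Theorem 1, since $(Eb_n)^2\le Eb_n^2$.

For sufficiency we use Lemma 1 with independent fair signs $\xi_m$. In (2.2), take $\tau=n+1$ if $\mu_{n+1}<\mu_n$, and $\tau=\infty$ otherwise. This gives
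$$
b_n\ge\beta E_n(\mu_n-\mu_{n+1})^+=\tfrac12\beta E_n|\mu_{n+1}-\mu_n|.
$$
The sign $\zeta=\xi_{n+1}$ is $\mathcal F_{n+1}$-measurable. Therefore, for every $A\in\mathcal F_n$,
$$
Eb_n\ge\tfrac12\beta E[(\mu_{n+1}-\mu_n)\zeta1_A]=\tfrac12\beta E[(\mu-\mu_n)\zeta1_A]. \tag{3.4}
$$

To prove (i), put $\epsilon_n=4c_n/\beta$. Partition the nonnegative integers into finite consecutive blocks $J_1,J_2,\ldots$ such that the sums $B_j=\sum_{n\in J_j}\epsilon_n\xi_{n+1}$ satisfy $\sum_j\|B_j\|_2<\infty$. Let $\pi_j=2^{-j}/(1+\max J_j)$.

Define $Z_t=(Q_t,R_t)$ as follows. Independently of $\xi$, let $Q_t=j$ with probability $\pi_j$ for $j\ge1$, and $Q_t=0$ otherwise. If $Q_t=0$, put $R_t=0$. If $Q_t=j\ge1$, obtain $R_t$ by rounding $B_j/\pi_j$ at random to an adjacent integer, without bias. Take $f(Z_t)=R_t$. Then $E|R_t|\le1+\sum_jE|B_j|<\infty$ and $\mu=\sum_jB_j$.

For $n\in J_j$, let $A=\{Q_t\ne j\text{ for all }t\le n\}$. This event is independent of $\xi$, and $P(A)\ge1-n\pi_j\ge1/2$. On $A$, the likelihood of $Z_1,\ldots,Z_n$ does not involve $\zeta$, so $E_n\zeta=0$ by (c). Hence (3.4) gives $Eb_n\ge\frac12\beta\epsilon_nP(A)\ge c_n$.

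To prove (ii), choose $\delta>0$ so that $\epsilon_n=\delta c_n$ satisfies
$$
(n+1)\sum_{m\ge n}\epsilon_m^2\le1/4\quad\text{for all }n.
$$
Put $G=\sum_{m\ge0}\epsilon_m\xi_{m+1}$ and $G_n=\sum_{m<n}\epsilon_m\xi_{m+1}$. Let $Z_t\in\{-1,1\}$ have conditional mean $\mu=\frac12\sin G$, and take $f(z)=z$. Then $|Y_t|<3/2$. By independence,
$$
E(\mu\zeta)=\tfrac12\sin\epsilon_n\prod_{m\ne n}\cos\epsilon_m\ge\tfrac12\cdot\tfrac{23}{24}\cdot\tfrac78\,\epsilon_n\ge\tfrac25\epsilon_n. \tag{3.5}
$$
Since $G_n$ is $\mathcal F_n$-measurable and independent of $\zeta$,
$$
E(\mu_n\zeta)=E[(\mu-\tfrac12\sin G_n)E_n\zeta]\le\tfrac12\|G-G_n\|_2\|E_n\zeta\|_2\le\frac{\|E_n\zeta\|_2}{4\sqrt{n+1}}. \tag{3.6}
$$

By (c), $E_n\zeta=E(\zeta\mid\mathcal G_n)$. Conditioning in addition on all the signs $\xi_m$ other than $\zeta$ can only increase its $L^2$ norm. Fix those signs, and let $P_\pm$ be the laws of $(Z_1,\ldots,Z_n)$ when $\zeta=\pm1$. The second moment of the resulting posterior mean of $\zeta$ is
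$$
\frac12\sum_z\frac{\{P_+(z)-P_-(z)\}^2}{P_+(z)+P_-(z)}\le\sum_z\Big\{\sqrt{P_+(z)}-\sqrt{P_-(z)}\Big\}^2.
$$
The right side is a squared Hellinger distance, which is subadditive over independent observations. For one observation, the probabilities are at least $1/4$ and differ between the two laws by at most $\epsilon_n/2$. Each observation therefore contributes at most $\epsilon_n^2/2$.

It follows that $\|E_n\zeta\|_2^2\le n\epsilon_n^2/2$, and (3.6) gives $E(\mu_n\zeta)\le\epsilon_n/5$. Combining this with (3.5) and (3.4), where $A$ is the whole space, we obtain $Eb_n\ge\beta\delta c_n/10$. Multiplying the rewards by $10/(\beta\delta)$ finishes the proof. $\square$

**EXAMPLE 1:** Let $c_n=n^{-1/2}$ when $n$ is a power of 2, and $c_n=0$ otherwise. Then (3.3) holds, so some arm with bounded rewards has $Eb_n\ge n^{-1/2}$ infinitely often. The order $n^{-1/2}$ supplied by (1.1) therefore cannot be improved term by term. Yet by (2.4), the average of $Eb_m$ over $n\le m<2n$ is at most $\kappa\omega/n$ for every arm with rewards of finite variance.

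## 4. EXPERIMENTATION AND LIMITING ACTIONS OF THE INDEX RULE

Consider now $k$ independent arms, distinguished by a subscript $j$, and an index rule with any way of breaking ties. Let $D_t\ge0$ be the largest current posterior mean at stage $t$ minus that of the arm taken. Rosenberg, Solan and Vieille (2010) call $D_t$ the amount of experimentation. Their theorem, which covers general decision problems, bounds $E\sum_tD_t$ by $\beta/(1-\beta)$ times the expected range of the true means. The following bound involves only the prior variances.

**THEOREM 4:** *Every arm satisfies $b_0\le\beta\sigma_0/(2\sqrt{1-\beta})$, and every index rule for independent arms satisfies*
$$
E\sum_{t}D_t^2\le\frac{\beta^2}{4(1-\beta)}\sum_{j=1}^k\sigma_{j,0}^2.
$$
*For each $\beta$, both constants are attained.*

**PROOF:** For one arm, put $\lambda_n=\min_{m\le n}\nu_m$, $d_n=(\lambda_n-\mu_n)^+$ and $\gamma=(1-\beta)/\beta$. Define
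$$
H_n(\lambda)=2V_n(\lambda)-\lambda-\mu_n=\int|x-\lambda|\,d\rho_n(x),\qquad h_n(\lambda)=H_n(\lambda)^2-(\lambda-\mu_n)^2.
$$
Then $0\le h_n\le v_n\le\sigma_n^2$, and $h_n(\lambda)=0$ for $\lambda\ge\nu_n$. The latter property implies $h_{n+1}(\lambda_n)=h_{n+1}(\lambda_{n+1})$.

Since $\lambda_n\le\nu_n$, (2.6) and (2.5) give
$$
E_nH_{n+1}(\lambda_n)=H_n(\lambda_n)+2\gamma\{V_n(\lambda_n)-\mu_n\}\ge H_n(\lambda_n)+2\gamma d_n.
$$
Jensen's inequality and $H_n(\lambda_n)\ge d_n$ now yield
$$
E_n[H_{n+1}(\lambda_n)^2]\ge H_n(\lambda_n)^2+4\gamma(1+\gamma)d_n^2.
$$
Also $E_n(\lambda_n-\mu_{n+1})^2=(\lambda_n-\mu_n)^2+\sigma_n^2-E_n\sigma_{n+1}^2$. Thus $w_n=\sigma_n^2-h_n(\lambda_n)\ge0$ satisfies $4\gamma(1+\gamma)d_n^2\le w_n-E_nw_{n+1}$. Summing,
$$
E\sum_{n\ge0}d_n^2\le\frac{\beta^2\sigma_0^2}{4(1-\beta)}. \tag{4.1}
$$
Since $d_0=b_0$, this proves the first assertion.

Suppose that at stage $t$ the rule takes arm $j$, having used it $n$ times before. Let $m\le n$ be the last sample size with $\nu_{j,m}=\lambda_{j,n}$. When arm $j$ was taken for the $(m+1)$th time, no other index exceeded $\lambda_{j,n}$. Since $\nu_{j,i}>\lambda_{j,n}$ for $m<i\le n$, the rule has kept to arm $j$ since then. The other indices, and hence the other posterior means, are therefore still at most $\lambda_{j,n}$. Thus $D_t\le d_{j,n}$. Each pair $(j,n)$ occurs at most once, so (4.1) proves the second assertion.

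For equality, let $Y_t=\Theta\in\{0,1\}$ with $P(\Theta=1)=(1-\beta)/(2-\beta)$. Stopping after a zero gives the ratio $1/2$ in (2.1), and $1/2-\mu_0=\beta\sigma_0/(2s)$. The first bound is therefore attained, with $\nu_0=1/2$. To attain the second, pair this arm with a known reward $1/2$ and break the initial tie in favor of the unknown arm. $\square$

We turn to incomplete learning. Let $k\ge2$, let the arms share one family $\{F_\theta:\theta\in\Gamma\}$, and put $\ell=\inf_\Gamma\mu(\theta)$. Brezzi and Lai assume that for every $\theta$ and $j$:

(C1) $\mu_{j,n}\to\mu(\theta)$ and $\sigma_{j,n}\to0$, $P_\theta$-a.s.

(C2) $\mu_{j,n}>\ell$ for all $n$, $P_\theta$-a.s.

(C3) For each $\lambda>\ell$, $P_\theta(\mu_{j,m}<\lambda)>0$ for some $m$.

Their Theorem 2(ii) asserts that, whenever the means $\mu(\theta_j)$ are distinct and exceed $\ell$, the best arm is used only finitely often with positive $P_{\theta_1,\ldots,\theta_k}$-probability. Step (3.4) of their proof needs a low posterior mean together with a sufficiently small posterior standard deviation. Conditions (C3) and (C1) supply these only separately.

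**THEOREM 5:** *(i) There are a countable family and a prior, common to two arms and satisfying (C1)–(C3) and $EY_1^2<\infty$, with the following property. For every $\beta$ there are $\theta_1,\theta_2$ of positive prior mass, with $\mu(\theta_1)>\mu(\theta_2)>\ell$, such that $P_{\theta_1,\theta_2}$-a.s. the index rule eventually uses only arm 1.*

*(ii) Under (C1)–(C3), the assertion of Brezzi and Lai's Theorem 2(ii) holds if $\mu(\cdot)$ is bounded below, or is bounded above, or if the $F_\theta$ are mutually absolutely continuous.*

**PROOF:** For (i), take $\Gamma=\mathbb Z$ and
$$
\Pi(0)=\tfrac12,\qquad \Pi(\pm i)=2^{-i-2}\Big(1\mp\frac1{2i}\Big),\qquad q_i=3\cdot4^{-i}\qquad(i\ge1).
$$
By *message $i$* we mean a reward $\pm1/i$ with a fair random sign. Under $\theta=0$, the reward is message $i$ with probability $q_i$. Under $\theta\ne0$, it is $2\theta|\theta|$ with probability $1/2$, message $|\theta|$ with probability $1/4$, and a message drawn from $(q_i)$ with probability $1/4$. Then $\mu(\theta)=\theta|\theta|$, $\ell=-\infty$ and $EY_1^2<\infty$.

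Condition (C2) is immediate. Condition (C1) follows from martingale convergence, because $\mu$ is the limit of the sample means and every $\theta$ has positive prior mass.

For (C3), suppose that the first reward is message $i$, which has positive probability under every $\theta$. The unnormalized posterior is the restriction of $\Pi/4$ to $\{-i,i\}$, plus a measure bounded by $q_i\Pi$. The first part has mass $2^{-i-3}$, and the average of $\mu$ under it is $-i/2$. Hence the posterior mean is
$$
\frac{-2^{-i-4}\,i+O(4^{-i})}{2^{-i-3}+O(4^{-i})},
$$
which tends to $-\infty$ as $i\to\infty$. So (C3) holds with $m=1$.

Now let $\theta_1=0$. Arm 1 produces only messages, each equally likely under $i$ and $-i$. Its posterior odds of $i$ against $-i$ therefore never change. To bound the index of any such posterior, take $\tau=1$ if the next reward is at most $-2$, and $\tau=\infty$ otherwise. For every $i\ge0$,
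$$
E[\mu(1-\beta^\tau)\mid|\Theta|=i]\ge-\frac i2+\frac{\beta i^2}{4}\ge-\frac1{4\beta},
$$
while $E(1-\beta^\tau)\ge1/2$. Hence $\nu_{1,n}\ge-1/(2\beta)$ for all $n$, almost surely.

Take $\theta_2=-i$ with $i^2>1/(2\beta)$. By (C1) and (1.1), $\nu_{2,n}\to-i^2<-1/(2\beta)$. Arm 2 is therefore used only finitely often, almost surely.

For (ii) we follow Brezzi and Lai's argument, replacing the step in question. Let arm 1 be best. By (C1) and (C2), $\inf_n\mu_{2,n}>\ell$ a.s. So there is $\eta>\ell$ such that $\inf_n\nu_{2,n}\ge\eta$ with positive probability. By independence, it suffices to find $m$ with $P_{\theta_1}(\nu_{1,m}<\eta)>0$, since on the intersection of these events arm 1 is used at most $m$ times.

In (2.1) we have $1-\beta\le1-\beta^\tau\le1$. If $\ell>-\infty$, this gives
$$
\nu_{1,m}-\ell\le(\mu_{1,m}-\ell)/(1-\beta).
$$
If $\ell=-\infty$ and $\mu(\cdot)\le u$, it gives
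$$
\nu_{1,m}\le(1-\beta)\mu_{1,m}+\beta u.
$$
In either case (C3) supplies $m$. Finally, if the $F_\theta$ are mutually absolutely continuous, choose $\theta$ with $\mu(\theta)<\eta$. By (C1) and (1.1), $P_\theta(\nu_{1,m}<\eta)>0$ for some $m$. This event depends on finitely many rewards, so it also has positive $P_{\theta_1}$-probability. $\square$

Part (ii) covers the normal and Bernoulli examples of Brezzi and Lai, whose conclusions are therefore unaffected.

We close by comparing our arguments with earlier ones. Brezzi and Lai obtain (1.1) from a covariance inequality at a single posterior. The one-stage bound in Theorem 4 can also be deduced from known results, namely the perfect-information bound on the index (cf. Gutin and Farias (2016), Russo (2021)) and Scarf's (1958) inequality. Bounds proportional to $\sigma_n$ cannot give (1.2), since $\sum\sigma_n^2$ diverges even in the normal model. Rosenberg, Solan and Vieille (2010) sum the dynamic programming equation over time, and we use that idea with quadratic functionals of the retirement value. The distribution $\rho_0$ is that of the running minimum of the index at an independent geometric time, a process central to Weber (1992) and El Karoui and Karatzas (1993). The comparison of two moments across a truncation in (2.8) resembles Kingman's (1962) argument for queues. Lemma 1 adapts the standard parity form of secret sharing (cf. Shamir (1979)) to i.i.d. sampling.

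The arms in Theorems 2 and 3 are specially constructed. Within a fixed parametric family the best constant in (1.2) may be smaller. For Bernoulli rewards with arbitrary priors, our results place it between $\kappa(1+s)/2$ and $\kappa$.
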